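# LOWER BOUNDS FOR KLIMOV'S PROBLEM: THE SIZE OF POLYHEDRAL AND NONLINEAR CHARACTERIZATIONS OF ACHIEVABLE PERFORMANCE

Claude

*Autonomous unpublished manuscript*

We consider a single server with $R$ classes, Poisson arrivals, exponential service times and Bernoulli feedback, under preemptive work-conserving policies. Bertsimas, Paschalidis and Tsitsiklis described its achievable region by a linear program with $O(R^2)$ variables. We ask how much can be saved by nonlinear constraints. We allow $N$ variables subject to any semialgebraic constraints that are fixed in advance, convex or not, and to $N$ polynomial equations of degree at most $d$ whose coefficients depend on the data in any way. For fixed $d$ and almost every instance, we prove that an exact characterization needs $N=\Omega(R^{1+1/(d+1)})$. In particular, linear, mixed binary, second order cone and semidefinite formulations of almost every instance need $\Omega(R^{3/2})$ scalar variables in standard form. The same bounds hold for two-stage jobs with a common holding cost in the second stage. For that problem we match them within a factor $O(\log^2R)$, for every fixed $d$, by nonconvex constructions. For general routing and $d=1$, a gap between $R^{3/2}$ and $R^2$ remains.

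*Key words and phrases.* Klimov's problem, achievable region, extended formulations, lower bounds, sensitivity analysis.

## 1. Introduction.

The *achievable region* of a multiclass queue is the set of performance vectors that scheduling policies can produce. Once it is known, optimal control becomes a mathematical program, and the size of that program matters. In Klimov's problem with $R$ classes, the region is a polytope in $\mathbb R^R$ given by $2^R-1$ conservation laws. Bertsimas, Paschalidis and Tsitsiklis (1994), henceforth BPT, showed that it is also the projection of a polyhedron with $O(R^2)$ variables and constraints. In the same paper they proposed nonlinear and semidefinite constraints as a means of describing achievable performance. This raises the question of whether some richer kind of constraint describes the region with a number of variables close to $R$.

Our first contribution is a negative answer. We separate a formulation into a *template* and a system of equations. The template is any semialgebraic subset of $\mathbb R^N$ chosen before the data are known, such as an orthant, a product of semidefinite cones or a nonconvex set. The equations, at most $N$ in number, have degree at most $d$, and their coefficients may be any functions of the data. For every template and almost every instance, exactness requires

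$$N\ \ge\ \lfloor R/2\rfloor\left(e^{-1}\lceil R/2\rceil^{1/(d+1)}-1\right).$$

Linear, conic and mixed binary programs have $d=1$, so they need $\Omega(R^{3/2})$ variables in standard form. A matrix variable is counted here by its number of entries.

Our second contribution is to show that these exponents are exact for a natural special case. Suppose that each job has at most two stages and that all second stage classes have the same holding cost. With about $R/2$ classes in each stage, and for each fixed $d$, the least possible size is $R^{1+1/(d+1)}$ up to a factor $O(\log^2R)$. For two-stage jobs with arbitrary costs we obtain size $O(R^{5/3})$ with $d=1$. These constructions are nonconvex, and they describe a set whose convex hull is the region. We offer them as limits on the lower bound and make no algorithmic claim for them.

Our third contribution is the method of proof. The usual lower bound for a family of polytopes with $D$ parameters compares $D$ with the number of coefficients in a formulation, and it stops at order $\sqrt D$. Since $D=R^2+2R$ here, it gives nothing beyond the dimension of the region. We instead differentiate the optimal cost with respect to the data. A small formulation forces the costs of the priority rules to satisfy a common first order partial differential equation of a special form. We then show that no such equation exists.

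*Literature review.* The optimality of priority rules is due to Klimov (1974). The achievable region was studied by Tsoucas (1991) and Bertsimas and Niño-Mora (1996), and we use the explicit preemptive version in BPT. The linear program of quadratic size was also derived by Kumar and Kumar (1994).

The theory of lower bounds for linear formulations goes back to Yannakakis (1991), and Gouveia, Parrilo and Thomas (2013) extended it to convex cones. Two general published techniques apply to our polytope. The first counts faces [Goemans (2015)] or bounds an algebraic degree [Fawzi and Safey El Din (2018)]. It gives order $R\log R$ for linear programs and for products of semidefinite cones of bounded size. The second counts parameters [Fiorini, Rothvoß and Tiwary (2012), Gouveia, Robinson and Thomas (2015), Padrol (2016), Kwan, Sauermann and Zhao (2022)] and gives order $R$. The latter papers are the closest to ours. We know of no stronger published bound for Klimov's region.

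Several ingredients come from elsewhere. The dimension count in Step 2 of Theorem 4.1 follows an idea of Shoup and Smolensky (1997), in the form used by Raz (2010) for elusive functions. The penalty argument in Step 3 is of the kind used by McShane (1973) and in the theory of viscosity solutions [Crandall and Lions (1983)]. That free linear operations permit a square root saving is an old observation; see Paterson and Stockmeyer (1973).

*Structure of the paper.* Section 2 defines the model and the formulations that we allow. Section 3 explains the exponent $3/2$ on a simple example. Section 4 proves a lower bound for general families of polytopes, and Section 5 applies it to Klimov's problem. Section 6 contains the constructions for two-stage jobs. Section 7 lists what remains open.

## 2. Problem formulation.

### 2.1. *The queue.*

Let $E=\{1,\dots,R\}$. Class $r$ jobs arrive from outside in a Poisson stream of rate $\lambda_{0r}$ and need an exponential service time with mean $\tau_r=1/\mu_r$. After service, a class $r$ job joins class $s$ with probability $p_{rs}$, and it leaves with the remaining probability. Let $\lambda$ solve the traffic equations $\lambda_r=\lambda_{0r}+\sum_s\lambda_sp_{sr}$, and put $\rho_r=\lambda_r\tau_r$.

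An *instance* is a vector $\theta=(\lambda_0,\mu,p)$. Let $\Theta\subset\mathbb R^{R^2+2R}$ be the open set of instances with positive entries, $\sum_sp_{rs}<1$ for all $r$, and $\sum_r\rho_r<1$.

The performance of a policy is the vector $n$ of steady-state mean class populations. As in BPT, the achievable region $P(\theta)$ is the convex hull of these vectors over preemptive, work-conserving Markovian policies that have a unique invariant distribution with finite second moments.

For $S\subseteq E$, define $f_S\in\mathbb R^R$ and $b(S)$ by $f_S(r)=0$ for $r\notin S$ and

$$f_S(r)=\tau_r+\sum_{s\in S}p_{rs}f_S(s)\quad(r\in S),\qquad b(S)=\frac{f_S\cdot\rho}{1-f_S\cdot\lambda_0}.\tag{1}$$

An *order* $\pi=(r_1,\dots,r_R)$ lists the classes from highest to lowest priority. Its *initial segments* are the sets $\{r_1,\dots,r_t\}$, $1\le t\le R$. We write $r\prec s$ if $r$ precedes $s$.

**THEOREM 2.1** [BPT, Theorems 7.1 and 7.2]. *The region $P(\theta)$ consists of the vectors $n\ge0$ such that $f_S\cdot n\ge b(S)$ for all $S$, with equality for $S=E$. It is the convex hull of the performance vectors $n^\pi$ of the priority rules, which are determined by*

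$$f_S\cdot n^\pi=b(S)\qquad\text{for every initial segment } S \text{ of }\pi.\tag{2}$$

BPT write $b(S)$ as a ratio $N'(S)/D'(S)$. Expanding the squares in their numerator and using the traffic equations gives $N'(S)=2f_S\cdot\rho$, which yields (1).

The system (2) is triangular with positive diagonal, and $f_S\cdot\lambda_0\le\sum_r\rho_r<1$. Hence $n^\pi$ is a rational function of $\theta$ whose denominators do not vanish on $\Theta$. They also do not vanish when some of the $p_{rs}$ are zero.

We will use the standard index form of the optimality conditions. Given $\pi$ and real numbers $\gamma_{r_1}\ge\dots\ge\gamma_{r_R}$, Theorem 2.1 shows that $n^\pi$ minimizes $c\cdot n$ over $P(\theta)$ for

$$c=\sum_{t<R}(\gamma_{r_t}-\gamma_{r_{t+1}})f_{\{r_1,\dots,r_t\}}+\gamma_{r_R}f_E.\tag{3}$$

The $R$ vectors $f_S$ in (3) form a basis that varies continuously with $\theta$. Therefore, if the indices $\gamma$ are strictly decreasing, $\pi$ stays optimal under small changes of both $c$ and $\theta$.

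### 2.2. *Two-stage jobs.*

Write $R=m+\ell$ with $m,\ell\ge1$, and let $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,R\}$. In a *two-stage* instance, the only nonzero routing probabilities are the $p_{ji}$ with $j\in J$ and $i\in I$. Thus $J$ is the first stage and $I$ is the second.

Let $\Theta_2$ be the set of two-stage instances in which these $p_{ji}$ and all rates are positive, the row sums of $p$ and the load are less than 1, and $\mu_1>\dots>\mu_m$. It is an open subset of a coordinate subspace, and we give it the Lebesgue measure of that subspace. On $\Theta_2$, formula (3) reads

$$c_i=\tau_i\gamma_i\quad(i\in I),\qquad c_j=\tau_j\gamma_j+\sum_{i\in I}p_{ji}\tau_i\min(\gamma_j,\gamma_i)\quad(j\in J).\tag{4}$$

We call a cost vector *pooled* if it is constant on $I$. For such costs the relevant performance vector is $\big((n_j)_{j\in J},\sum_{i\in I}n_i\big)$. Let $\bar P(\theta)\subset\mathbb R^{\ell+1}$ be the corresponding image of $P(\theta)$.

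### 2.3. *Characterizations and their size.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

**DEFINITION 2.1.** A *template of size $N$* is a semialgebraic set $K\subseteq\mathbb R^N$. It is *rational* if the defining polynomials can be taken with rational coefficients. We say that $K$ *characterizes a polytope $P\subset\mathbb R^q$ in degree $d$* if there are real polynomials $h_1,\dots,h_N$ of degree at most $d$, possibly zero, such that

$$P=\operatorname{conv}\{(z_1,\dots,z_q):\ z\in K,\ h_1(z)=\dots=h_N(z)=0\}.\tag{5}$$

The polynomials $h_k$ may be chosen separately for each instance, with no condition of continuity or computability. An inequality that depends on the data costs one slack variable. Taking the convex hull in (5) weakens the requirement, so our lower bounds also cover formulations whose projection is $P$ itself. The template has to be fixed in advance or drawn from a restricted supply, since otherwise we could take $K=P$.

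The case $d=1$ includes the usual formulations. Suppose that $P$ is the convex hull of the image, under a linear map $L$, of a set

$$\{x:\ Ax=a,\ Bx+b\in C\},\tag{6}$$

where $C\subseteq\mathbb R^Q$ is a product of half-lines, second order cones, positive semidefinite cones and copies of $\{0,1\}$. The pairs $(Lx,Bx+b)$ with $Ax=a$ form an affine subspace. Hence the rational template $\mathbb R^q\times C$, of size $q+Q$, characterizes $P$ in degree 1, whatever the dimension of $x$. The linear program of BPT (Section 7.2, Remark 2) has size $O(R^2)$ in this sense.

We use the following standard facts; see van den Dries (1998), Chapters 2–4, 6 and 7.

**(S1)** A set defined from semialgebraic sets by a first order formula is semialgebraic. It is rational if those sets and the formula are.

**(S2)** If a semialgebraic set has a nonempty fiber over each point of a semialgebraic base, then some semialgebraic map selects a point from each fiber.

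**(S3)** A semialgebraic map on an open ball is continuously differentiable on some smaller open ball, and its derivatives are semialgebraic.

**(S4)** A semialgebraic set with empty interior is nowhere dense and has measure zero.

## 3. A simple example.

Consider $\ell$ separate queues, each of which is run in one of $m$ modes. In mode $i$, queue $j$ has mean population $i$ and running cost $t_{ji}$. The pairs of population and cost that can be achieved by randomizing over modes form a product of polygons,

$$Q(t)=\prod_{j=1}^{\ell}\operatorname{conv}\{(i,t_{ji}):1\le i\le m\}.$$

We assume that $|t_{ji}-(m-i)^2|<1/2$. Then each row of $t$ is strictly convex, and each choice of modes gives a vertex. The obvious linear program has about $\ell m$ variables. Counting parameters gives a lower bound of order $\sqrt{\ell m}$. The truth lies between these.

**THEOREM 3.1.** *Let $m=s^2$. There is a template of size $\ell(3s+2)$ that characterizes every $Q(t)$ in degree 1. Any template that does so for a set of $t$ of positive measure has size at least $\ell(s/e-1)$.*

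**PROOF.** Write $i=(u-1)s+v$ with $1\le u,v\le s$, and arrange row $j$ of $t$ as an $s\times s$ matrix $T_j$. For each queue, introduce two performance coordinates and vectors $\alpha_j,\beta_j,o_j\in\mathbb R^s$. The template requires that, for some $u$ and $v$, the vectors $\alpha_j$ and $\beta_j$ be the $u$th and $v$th unit vectors and the performance be $((u-1)s+v,\ \alpha_j\cdot o_j)$. The equations are $o_j=T_j\beta_j$. This proves the first assertion. The second is a special case of Theorem 4.1, as we check after its proof. □

**DISCUSSION.** The lower bound is not obtained by adding bounds for the factors. Even the least size of a linear formulation fails to be additive over products [Liu (2026)].

The idea is the following. Suppose that the equations vary smoothly with $t$ and that an optimal solution $z$ has Lagrange multipliers $y$. By the envelope theorem, each derivative of the optimal cost with respect to $t$ is linear in $y$ and affine in $z$. The coefficients of this expression are the same at all vertices. Thus one quadratic map of $2N$ variables has to produce the gradients at all $m^\ell$ vertices, and this is impossible when $N$ is small. Multipliers need not exist for a general template, so the proof below uses a penalty in their place.

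## 4. A sensitivity method.

Let $U\subseteq\mathbb R^D$ be an open semialgebraic set, and let

$$P(\theta)=\operatorname{conv}\{v^a(\theta):a\in A\},\qquad\theta\in U.$$

Here $A$ is finite and the maps $v^a:U\to\mathbb R^q$ are semialgebraic and continuously differentiable. Among the coordinates of $\theta$ we single out an $\ell\times m$ array $t=(t_{ji})$. For $c\in\mathbb R^q$, define the $\ell\times m$ *sensitivity matrix* $G^a(c;\theta)$ by

$$G^a_{ji}(c;\theta)=\frac{\partial}{\partial t_{ji}}\,c\cdot v^a(\theta).$$

For any $\ell\times m$ matrix $G$, let $[G]\in(\mathbb R^m)^{\otimes\ell}$ be the tensor product of its rows. Its $m^\ell$ entries are the products of one entry from each row of $G$.

**ASSUMPTION A.** There are a set $A_0\subseteq A$ with $m^\ell$ elements and vectors $c^a\in\mathbb R^q$, $a\in A_0$, with the following properties.

(a) For each $a\in A_0$ and $\theta_0\in U$, there are a neighborhood $V$ of $\theta_0$ and a nonempty open set $C\subseteq\mathbb R^q$ such that $v^a(\theta)$ minimizes $c\cdot v$ over $P(\theta)$ for all $\theta\in V$ and $c\in C$.

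(b) For a dense set of $\theta\in U$, the tensors $[G^a(c^a;\theta)]$, $a\in A_0$, are linearly independent.

The vector $c^a$ in (b) need not belong to the set $C$ in (a).

**THEOREM 4.1.** *Suppose that Assumption A holds. Let $d\ge1$, and let $K$ be a template of size*

$$N<\ell\left(e^{-1}m^{1/(d+1)}-1\right).\tag{7}$$

*Then the set $X$ of those $\theta\in U$ for which $K$ characterizes $P(\theta)$ in degree $d$ is semialgebraic and has empty interior.*

**PROOF.** By Carathéodory's theorem, (5) is a first order condition on $\theta$ and the coefficients of $h=(h_1,\dots,h_N)$. Hence $X$ is semialgebraic by (S1). Suppose that it contains an open ball $U'$.

*Step 1: A smooth choice of equations.* A point of a polytope that is optimal for an open set of costs is a vertex. Thus $v^a(\theta)$ is a vertex for each $a\in A_0$, and so it belongs to the set whose convex hull is taken in (5).

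By (S2), we can choose semialgebraically, for $\theta\in U'$, equations $h(\cdot\,;\theta)$ that satisfy (5) and points $z^a(\theta)\in K$, $a\in A_0$, such that $h(z^a(\theta);\theta)=0$ and $z^a(\theta)$ projects to $v^a(\theta)$. By (S3), we may shrink $U'$ so that these points and the coefficients of $h$ are continuously differentiable.

*Step 2: A common polynomial relation.* For $y,z\in\mathbb R^N$, let $H(y,z;\theta)$ be the $\ell\times m$ matrix with entries

$$H_{ji}(y,z;\theta)=\sum_{k=1}^Ny_k\,\frac{\partial h_k}{\partial t_{ji}}(z;\theta).$$

Fix $\theta$. Each entry of $[H(y,z;\theta)]$ is a polynomial that is homogeneous of degree $\ell$ in $y$ and has degree at most $d\ell$ in $z$. The space of such polynomials has dimension

$$\binom{N+\ell-1}{\ell}\binom{N+d\ell}{d\ell}\le\Big(e\big(1+N/\ell\big)\Big)^{(d+1)\ell}<m^\ell,$$

where we used $\binom uv\le(eu/v)^v$ and (7). The $m^\ell$ entries are therefore linearly dependent. That is, there is a tensor $\psi(\theta)$ of norm 1 such that

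$$\big\langle\psi(\theta),[H(y,z;\theta)]\big\rangle=0\qquad\text{for all }y,z\in\mathbb R^N.\tag{8}$$

This condition is semialgebraic in $(\theta,\psi)$. By (S2) and (S3), we may shrink $U'$ again and take $\psi$ continuous.

*Step 3: The sensitivities satisfy the same relation.* Fix $\theta_0\in U'$ and $a\in A_0$. Take $V$ and $C$ from Assumption A(a), and fix $c\in C$. Put $F(\theta)=c\cdot v^a(\theta)$, and write $c\cdot z$ for the product of $c$ with the first $q$ coordinates of $z$.

Let $B\subset U'\cap V$ be a closed ball of positive radius centered at $\theta_0$. The set $Z=z^a(B)$ is a compact subset of $K$. By (5),

$$\theta\in B,\quad z\in Z,\quad h(z;\theta)=0\quad\Longrightarrow\quad c\cdot z\ge F(\theta).\tag{9}$$

For $\kappa=1,2,\dots$, let $(\theta_\kappa,z_\kappa)$ minimize

$$c\cdot z-F(\theta)+\kappa\|h(z;\theta)\|^2+\|\theta-\theta_0\|^2\tag{10}$$

over $B\times Z$. The minimum is at most 0, because (10) vanishes at $(\theta_0,z^a(\theta_0))$. Pass to a subsequence that converges to a point $(\theta',z')$.

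Since $c\cdot z-F(\theta)$ is bounded on $B\times Z$, the penalty term stays bounded, and so $h(z';\theta')=0$. Dropping the penalty term and taking limits gives

$$c\cdot z'-F(\theta')+\|\theta'-\theta_0\|^2\le0.$$

By (9), $\theta'=\theta_0$. Hence $\theta_\kappa$ is interior to $B$ for large $\kappa$ in the subsequence, and the derivatives of (10) with respect to $t$ vanish there. Writing $t_\kappa$ and $t_0$ for the arrays in $\theta_\kappa$ and $\theta_0$, we obtain

$$G^a(c;\theta_\kappa)-2(t_\kappa-t_0)=H\big(2\kappa h(z_\kappa;\theta_\kappa),\,z_\kappa;\,\theta_\kappa\big).$$

By (8), the tensor $[G^a(c;\theta_\kappa)-2(t_\kappa-t_0)]$ is orthogonal to $\psi(\theta_\kappa)$. Letting $\kappa\to\infty$ yields

$$\big\langle\psi(\theta_0),[G^a(c;\theta_0)]\big\rangle=0.\tag{11}$$

*Step 4: Conclusion.* The left side of (11) is a polynomial in $c$ that vanishes on the open set $C$. It therefore vanishes for all $c$, and in particular for $c^a$. Thus, at every $\theta_0\in U'$, the $m^\ell$ tensors $[G^a(c^a;\theta_0)]$ lie in a hyperplane of a space of dimension $m^\ell$. This contradicts Assumption A(b). □

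**REMARK.** In Section 3, take $A_0=A=\{1,\dots,m\}^\ell$, and let $c^a\cdot v$ be the total running cost. Assumption A(a) follows from the strict convexity of the rows of $t$. Row $j$ of $G^a(c^a;t)$ is the unit vector with index $a_j$, so the tensors in A(b) are the standard basis. Together with (S4), this completes the proof of Theorem 3.1. It also shows that, for $d=1$ and large $m$, the bound (7) cannot be improved by more than a constant factor.

## 5. Klimov's problem: Lower bounds.

We now apply Theorem 4.1 to the array of routing probabilities $(p_{ji})_{j\in J,\,i\in I}$.

**THEOREM 5.1.** *Let $R=m+\ell$ and $d\ge1$. Let $K$ be a template of size $N<\ell(e^{-1}m^{1/(d+1)}-1)$. Then each of the following sets is nowhere dense and has measure zero in its parameter space:*

(a) *the set of $\theta\in\Theta$ for which $K$ characterizes $P(\theta)$ in degree $d$;*

(b) *the set of $\theta\in\Theta_2$ for which $K$ characterizes $P(\theta)$ in degree $d$;*

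(c) *the set of $\theta\in\Theta_2$ for which $K$ characterizes $\bar P(\theta)$ in degree $d$.*

**PROOF.** By Theorem 4.1 and (S4), it suffices to verify Assumption A in each case. For $k=(k_j)\in\{0,\dots,m\}^J$, let $\pi(k)$ be the order that lists $I$ as $1,\dots,m$ and places exactly $k_j$ classes of $I$ ahead of class $j$. Classes of $J$ with equal $k_j$ are listed in numerical order. The set $A_0$ will consist of orders of this form.

*Assumption A(a).* Choose indices $\gamma$ that decrease strictly along $\pi(k)$, and define $c$ by (3) at $\theta_0$. As noted after (3), $\pi(k)$ stays optimal for all nearby costs and instances. This settles cases (a) and (b).

In case (c) we have $\mu_1>\dots>\mu_m$, so we can choose the indices with $\gamma_i=\mu_i$ for $i\in I$. By (4), $c$ is then pooled, and we restrict to the pooled costs near it.

*Assumption A(b).* We first compute the sensitivities at a special instance without feedback. Let $p=0$, and let $\tau_j=1$ and $\lambda_{0j}=\varepsilon$ for $j\in J$. For the classes in $I$, fix any positive rates with $\mu_1>\dots>\mu_m$ and total load less than 1. Put $\mu_{m+1}=0$ and $\delta_u=\mu_u-\mu_{u+1}>0$ for $1\le u\le m$. For $0\le u\le m$, put

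$$\sigma_u=\sum_{i\le u}\rho_i,\qquad\eta_u=\sum_{i\le u}\rho_i\tau_i,\qquad x_u=\frac1{1-\sigma_u}+\frac{\eta_u}{(1-\sigma_u)^2}.$$

Then $x_0<x_1<\dots<x_m$.

The initial segment of $\pi(k)$ that ends with class $u\in I$ is $S_u=\{1,\dots,u\}\cup\{j:k_j<u\}$. Define

$$c^k=\sum_{u=1}^m\delta_uf_{S_u},$$

evaluated at the special instance. This vector does not depend on $\varepsilon$, and we keep it fixed when $\theta$ varies. It is pooled, since $c^k_i=\tau_i\mu_i=1$ for $i\in I$. We may therefore use it in all three cases.

Let $\partial$ denote differentiation with respect to $p_{ji}$ at the special instance. From (1) and the traffic equations,

$$\partial f_S(r)=\tau_i\,1\{r=j\}\,1\{i,j\in S\},\qquad\partial\rho_r=\varepsilon\tau_i\,1\{r=i\}.$$

Since $f_{S_u}\cdot\lambda_0=\sigma_u+O(\varepsilon)$ and $f_{S_u}\cdot\rho=\eta_u+O(\varepsilon)$, the quotient rule gives

$$\partial b(S_u)=\varepsilon\tau_i\,1\{u\ge i\}\left(\frac{\tau_i}{1-\sigma_u}+1\{u>k_j\}\,x_u\right)+O(\varepsilon^2).\tag{12}$$

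Next let $S$ be the initial segment that ends with $j$. At $p=0$, (2) gives $n_j^{\pi(k)}=b(S)-b(S\setminus\{j\})$. Adding class $j$ to a set increases both $f_S\cdot\rho$ and $f_S\cdot\lambda_0$ by $\varepsilon$. Hence

$$n_j^{\pi(k)}=\varepsilon x_{k_j}+O(\varepsilon^2).\tag{13}$$

Differentiating the identity (2) gives

$$f_{S_u}\cdot\partial n^{\pi(k)}=\partial b(S_u)-(\partial f_{S_u})\cdot n^{\pi(k)}.$$

We multiply by $\delta_u$, sum over $u$, and use (12) and (13). This shows that row $j$ of the sensitivity matrix $G^{\pi(k)}(c^k;\theta)$ equals $\varepsilon g_{k_j}+O(\varepsilon^2)$, where the vectors $g_0,\dots,g_m\in\mathbb R^m$ are given by

$$g_v(i)=\tau_i\sum_{u=i}^m\delta_u\left(\frac{\tau_i}{1-\sigma_u}+(x_u-x_v)^+\right).\tag{14}$$

Thus, to first order in $\varepsilon$, row $j$ depends only on the position of class $j$.

The matrix with columns $g_v-g_m$, $0\le v<m$, is the product of the two $m\times m$ matrices

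$$\big(\tau_i\delta_u1\{u\ge i\}\big)_{i,u}\qquad\text{and}\qquad\big((x_u-x_v)^+\big)_{u,v}.$$

Both are triangular with positive diagonal, the diagonal of the second being $u=v+1$. Hence $g_0,\dots,g_m$ span $\mathbb R^m$. Choose $M\subset\{0,\dots,m\}$ such that $(g_v)_{v\in M}$ is a basis, and let $A_0=\{\pi(k):k\in M^J\}$. The tensors $\bigotimes_jg_{k_j}$, $k\in M^J$, form a basis of $(\mathbb R^m)^{\otimes\ell}$.

Let $\Delta(\theta)$ be the determinant of the $m^\ell$ tensors $[G^{\pi(k)}(c^k;\theta)]$, $k\in M^J$. It is a rational function of $\theta$, with a denominator that does not vanish on $\Theta$, on $\Theta_2$ or at the special instance. We have shown that $\Delta\ne0$ at the special instance when $\varepsilon>0$ is small.

That instance lies in the coordinate subspace of two-stage data. So the numerator of $\Delta$ is not identically zero on that subspace, and hence not on the whole space. It follows that $\Delta\neq0$ on a dense subset of $\Theta_2$ and on a dense subset of $\Theta$. □

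The exceptional sets in Theorem 5.1 depend on the template. The next result identifies instances that avoid them for all rational templates at once.

**COROLLARY 5.2.** *Let $R\ge2$, and suppose that the entries of $\theta\in\Theta$ are algebraically independent over $\mathbb Q$, as is the case for almost every $\theta$. Then every rational template that characterizes $P(\theta)$ in degree $d\ge1$ has size at least*

$$\lfloor R/2\rfloor\left(e^{-1}\lceil R/2\rceil^{1/(d+1)}-1\right).$$

*In particular, every formulation (6) of $P(\theta)$ has $Q\ge R^{3/2}/(2\sqrt2\,e)-O(R)$.*

**PROOF.** Take $\ell=\lfloor R/2\rfloor$, and consider a rational template of smaller size. By (S1), the set in Theorem 5.1(a) is defined by the signs of finitely many nonzero rational polynomials. None of them vanishes at $\theta$. If the set contained $\theta$, it would therefore contain a neighborhood of $\theta$, contrary to the theorem. The last assertion is the case $d=1$, $N=R+Q$. □

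**REMARK.** Feedback is essential for a bound of this generality. A semialgebraic family with $D$ parameters is characterized in degree 1 by the template $\{(n,\theta'):n\in P(\theta')\}$, of size $R+D$, together with the equations $\theta'=\theta$. For the multiclass queue without feedback, this template has size $3R$.

## 6. Two-stage jobs: Subquadratic characterizations.

We now show that the exponents in Theorem 5.1(c) are exact, and that the exponent in Theorem 5.1(b) for $d=1$ cannot be raised above $5/3$.

**THEOREM 6.1.** *Let $R=m+\ell$.*

(a) *There is a rational template of size $O(R^{5/3})$ that characterizes $P(\theta)$ in degree 1 for every $\theta\in\Theta_2$.*

(b) *For each fixed $d\ge1$, there is a rational template of size $O(R^{1+1/(d+1)}\log^2R)$ that characterizes $\bar P(\theta)$ in degree $d$ for every $\theta\in\Theta_2$.*

The construction encodes an order by attaching short vectors to the classes. Let $\Pi$ be a set of orders. A *labeling of $\Pi$ of degree $d$ and width $w$* consists of multilinear forms $\Gamma_{ji}$ on $(\mathbb R^w)^{d+1}$, which do not depend on the order, and vectors $\alpha_j^1(\pi),\dots,\alpha_j^d(\pi),\beta_i(\pi)\in\mathbb Q^w$, such that

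$$1\{j\prec i\}=\Gamma_{ji}\big(\alpha_j^1(\pi),\dots,\alpha_j^d(\pi),\beta_i(\pi)\big)\qquad(\pi\in\Pi,\ j\in J,\ i\in I).\tag{15}$$

If the left side is a sum of terms that each have such a representation, we can concatenate the vectors, and the widths add.

**LEMMA 6.2.** *Suppose that $\Pi$ has a labeling of degree $d$ and width $w$. Then there is a rational template of size at most $5R+(d+4)Rw$ that characterizes $\operatorname{conv}\{n^\pi:\pi\in\Pi\}$ in degree $d$ for every $\theta\in\Theta_2$.*

**PROOF.** Put $\omega_{ji}=p_{ji}\tau_i$ and $\omega_j=\sum_i\omega_{ji}$. Let $S$ be an initial segment of $\pi$, and let $\xi\in\mathbb R^R$. Charging each pair $(j,i)$ in $S$ to its later member gives

$$f_S\cdot\xi=\sum_{r\in S}\tau_r\xi_r+\sum_{j\in S\cap J}\xi_j\Big(\omega_j-\sum_{i:\,j\prec i}\omega_{ji}\Big)+\sum_{i\in S\cap I}\ \sum_{j:\,j\prec i}\xi_j\omega_{ji}.\tag{16}$$

We use the following variables:

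- the vector $n$, and variables standing for $\lambda_0$, $\rho$, $\tau$ and the $\omega_j$;
- vectors $\alpha_j^1,\dots,\alpha_j^d,\beta_i,\zeta_j\in\mathbb R^w$;
- for each of the three symbols $\xi\in\{n,\lambda_0,\rho\}$, vectors $u_j^\xi,o_i^\xi\in\mathbb R^w$.

The equations that depend on the instance set $\lambda_0,\rho,\tau$ and the $\omega_j$ to their true values. They also impose

$$\zeta_j=\sum_{i\in I}\omega_{ji}\,\Gamma_{ji}(\,\cdot\,,\alpha_j^2,\dots,\alpha_j^d,\beta_i),\qquad o_i^\xi=\sum_{j\in J}\omega_{ji}\,\Gamma_{ji}(u_j^\xi,\alpha_j^2,\dots,\alpha_j^d,\,\cdot\,),\tag{17}$$

where linear forms are identified with vectors. The $\omega_{ji}$ enter only as coefficients. These equations have degree at most $d$, and there are fewer of them than variables.

The template is a union of pieces, one for each $\pi\in\Pi$. On piece $\pi$, the vectors $\alpha$ and $\beta$ equal the labels of $\pi$, and $u_j^\xi=\xi_j\alpha_j^1$. In addition, for each initial segment $S$ of $\pi$,

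$$\Phi_S(n)\big(1-\Phi_S(\lambda_0)\big)=\Phi_S(\rho),\tag{18}$$

where

$$\Phi_S(\xi)=\sum_{r\in S}\tau_r\xi_r+\sum_{j\in S\cap J}\xi_j(\omega_j-\alpha_j^1\cdot\zeta_j)+\sum_{i\in S\cap I}\beta_i\cdot o_i^\xi.$$

These conditions involve only the variables and rational constants, so the template does not depend on $\theta$.

At a point of piece $\pi$ that satisfies the equations, (15)–(17) give $\Phi_S(\xi)=f_S\cdot\xi$. Then (18) is the system (2), so $n=n^\pi$. Conversely, starting from $n=n^\pi$ and the labels of $\pi$, the stated relations define the other variables and produce such a point. □

For part (b) we also need a standard hashing lemma.

**LEMMA 6.3.** *Let $R\ge2$, $k\ge1$ and $T=\lceil\log_2R\rceil+4$. There are maps $\varphi_1,\dots,\varphi_T:\{1,\dots,R\}\to\{1,\dots,k\}$ such that every subset $Z$ of $\{1,\dots,R\}$ with at most $k$ elements can be partitioned into sets $Z_1,\dots,Z_T$, possibly empty, with $\varphi_t$ injective on $Z_t$.*

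**PROOF.** Choose all values independently and uniformly, and join each $x$ to the $T$ pairs $(t,\varphi_t(x))$. A matching that covers $Z$ gives the required partition. By Hall's theorem, failure implies that, for some $r\le k$, a set of $r$ points has all its neighbors in a set of $r$ pairs.

Fix these two sets, and suppose that $r_t$ of the pairs have first coordinate $t$. The probability of the event is $\prod_t(r_t/k)^r\le(r/(Tk))^{Tr}$. There are at most $R^r(eTk/r)^r$ choices of the two sets. Hence the probability of failure is at most

$$\sum_{r\ge1}\big(eR\,T^{-(T-1)}\big)^r\le\sum_{r\ge1}(e/8)^r<1.\qquad\square$$

**PROOF OF THEOREM 6.1.** (a) Let $s=\lceil R^{1/3}\rceil$. By Lemma 6.2, it suffices to give a labeling of all orders of degree 1 and width $2s^2$. Cut each order into at most $s^2$ consecutive blocks of at most $s$ classes. Then

$$1\{j\prec i\}=1\{\text{the block of }j\text{ precedes the block of }i\}+X_{ji},$$

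where $X_{ji}$ indicates that $j\prec i$ and that the two classes share a block. The first term is an inner product of two vectors indexed by the blocks, so it has width $s^2$.

For the second term, fix a partition of $J$ into at most $s^2$ groups of at most $s$ classes, independently of the order. Let $W(j)$ be the group of $j$. For a group $W$, let $Z_W$ be the set of classes of $I$ that share a block with a member of $W$. Then $|Z_W|\le s^2$. Choose a rational polynomial $q_j$ of degree less than $s^2$ with $q_j(i)=X_{ji}$ for all $i\in Z_{W(j)}$. For every $i\in I$,

$$X_{ji}=q_j(i)\,1\{i\in Z_{W(j)}\}.$$

The right side is a fixed bilinear form in the coefficient vector of $q_j$ and the vector $(1\{i\in Z_W\})_W$. So this term also has width $s^2$.

(b) Let $\Pi$ consist of the orders that list $I$ either as $1,\dots,m$ or as $m,\dots,1$. We first check that these orders suffice. Given a pooled cost $c$ with common value $c_0$ on $I$, put $\gamma_i=c_0\mu_i$. The expression for $c_j$ in (4) is a continuous increasing bijection of $\mathbb R$ as a function of $\gamma_j$, so it determines $\gamma_j$. Sorting the classes by nonincreasing index, with ties broken numerically, gives an optimal order in $\Pi$. Hence $\bar P(\theta)$ is the image of $\operatorname{conv}\{n^\pi:\pi\in\Pi\}$.

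Passing to this image costs $\ell+1$ further variables and linear equations. By Lemma 6.2, it remains to label $\Pi$ with degree $d$ and width $O(s\log^2R)$, where now $s=\lceil R^{1/(d+1)}\rceil$.

For $\pi\in\Pi$, there are integers $0\le k_j\le m$ such that the matrix $(1\{j\prec i\})$ is either $(1\{i\le k_j\})$ or $(1-1\{i\le k_j\})$. The sign can be absorbed in the vectors $\beta_i$, and the constant, 0 or 1, costs one more coordinate. So we need only represent $1\{i\le k_j\}$.

By the binary expansion of $k_j$, the set $\{1,\dots,k_j\}$ is a disjoint union of dyadic intervals, at most one for each length $2^v\le m$. Fix one such length. Let $a(i)=\lceil i/2^v\rceil$ be the number of the interval that contains $i$. Let $a_j$ be the number of the interval used by $j$, if there is one. We must represent $1\{a(i)=a_j\}$, read as 0 when $a_j$ is undefined.

Fix a partition of $J$ into at most $s$ groups of at most $s^d$ classes. Take the maps of Lemma 6.3 with $k=s^d$, and regard their values as strings of $d$ digits in base $s$. For each group $W$, partition $Z_W=\{a_j:j\in W\}$ into sets $Z_{W,t}$ as in that lemma. By injectivity,

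$$1\{a(i)=a_j\}=\sum_{t=1}^T1\{a(i)\in Z_{W(j),t}\}\;1\{a_j\in Z_{W(j),t}\}\;1\{\varphi_t(a(i))=\varphi_t(a_j)\}.$$

Consider the $t$th summand. Take $\beta_i=(1\{a(i)\in Z_{W,t}\})_W$. If $a_j\in Z_{W(j),t}$, let $\alpha_j^1,\dots,\alpha_j^d$ be the unit vectors given by the digits of $\varphi_t(a_j)$, and otherwise let them be zero. The summand is then the product of coordinate $W(j)$ of $\beta_i$ and the coordinates of $\alpha_j^1,\dots,\alpha_j^d$ selected by the digits of $\varphi_t(a(i))$.

This multilinear form does not depend on $\pi$ and has width $s$. Summing over $t$ and $v$ gives width $O(s\log^2R)$. □

## 7. Reflections.

For almost every instance of Klimov's problem, no linear, conic or mixed binary formulation of the form (6) can improve on the size of the BPT program by more than a factor of order $\sqrt R$. For two-stage jobs with pooled costs and stages of comparable size, Theorems 5.1(c) and 6.1(b) determine the optimal exponent over all templates, for every fixed degree.

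We have not shown that $R^2$ is optimal for general routing. By Theorem 6.1(a), a proof would have to use either a restriction on the template, such as convexity, or routing that is more general than two stages. For two-stage jobs with arbitrary costs and $d=1$, the exponent lies between $3/2$ and $5/3$, and we do not know its value. We also do not know whether the savings in Section 6 can be obtained with convex templates.

Two limitations come from our definitions. Since we count the entries of a matrix variable, the bounds are informative for semidefinite programs with small blocks, but they say nothing new about the order of a single large block. Also, they concern exact characterizations only. A quantitative version of Step 3 might show how the required size depends on the accuracy.
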